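# A Tight Runtime Bound and a Population-Size Threshold for the Pairwise Dominance Co-evolutionary Algorithm on the DIAGONAL Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-evolutionary algorithms (CoEAs) approach maximin problems by letting two populations compete. In a game with binary payoffs, selection has no effect once one population wins every encounter. The known runtime bound for the Pairwise Dominance CoEA (PDCoEA) on the DIAGONAL game is $O(\lambda n(\lambda^2+n^2))$ for population sizes $\lambda\ge c\log n$. It rests on an unproved assumption about the populations during the run.

This paper analyses the algorithm with no such assumption. For every constant mutation rate $\chi<(\ln 2)/2$ and every polynomial $\lambda\ge\exp(C\sqrt{\ln n})$, the runtime from the same initial state is $\Theta(\lambda n)$ with high probability. For $\lambda\le\exp(c\sqrt{\ln n})$, it is at least $\exp(n^{1/10})$ with overwhelming probability. The critical population size is therefore $\exp(\Theta(\sqrt{\log n}))$. For sufficiently large polynomial $\lambda$, the tight bound also holds under uniformly random initialisation.

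## Introduction

In many adversarial optimisation problems, a candidate solution can only be assessed by playing it against an opponent and recording who wins. A classical example is the co-evolution of sorting networks and test inputs (Hillis 1990). CoEAs keep one population for each player, in the hope that progress on either side forces progress on the other.

This arms race can break down. If one population gets too far ahead, all encounters have the same outcome and both populations drift. The effect is known as loss of gradient or disengagement (Watson and Pollack 2001; Cartlidge and Bullock 2004). A runtime analysis has to determine how often it happens and how much it costs.

**Related Work:** Lehre (2022) introduced PDCoEA, together with a level-based theorem for co-evolution, and analysed it on a bilinear game. Lehre and Lin (2024) introduced DIAGONAL. They showed that a $(1,\lambda)$-CoEA with restarts and $\lambda=\Omega(n^{4/(1-\chi)})$ comes within distance $\varepsilon n$ of the optimum in expected time $O(\lambda n)$.

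The closest result is Theorem 4 of Lehre and Lin (2025). It concerns PDCoEA with a sufficiently small constant $\chi$, with $c\log n\le\lambda\in\mathrm{poly}(n)$, and with $n/2$ one-bits in every initial individual. It bounds the runtime by $O(r\lambda n(\lambda^2+n^2))$ with probability $1-1/r$. The theorem assumes a condition, called (A | G2a), that a constant fraction of the test population always sits at the current level. The authors leave open the removal of this condition and the case of random initialisation. They also conjecture a runtime of $O(\lambda n\log n)$ under suitable conditions. We know of no later improvement.

Several ideas below have precedents.

- Measuring progress by a product of two population fractions is due to Lehre (2022).
- The tube argument of Lehre and Lin (2024) uses, for a single generation, that selection among winners is neutral. Lemma 3 exploits this over many generations.
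- Exponential sums over a population appear in Doerr (2020).
- The lower bound uses the genealogical viewpoint of Kingman (1982). It was guided by the picture of rare individuals running ahead of a travelling front (Brunet et al. 2006).

**Our Contributions:** Theorem 2 gives the unconditional and tight bound $\Theta(\lambda n)$ for $\lambda\ge\exp(C\sqrt{\ln n})$ and all constant $\chi<(\ln2)/2\approx0.347$. This is a logarithmic factor below the conjectured bound, and it covers the rate $\chi=0.3$ that performed best in the experiments of Lehre and Lin (2025). The theorem also covers random initialisation when $\lambda\ge n^{C}$. Theorem 1 shows that the requirement $\lambda\ge\exp(C\sqrt{\ln n})$ is optimal up to the constant $C$. In particular, for logarithmic or polylogarithmic populations, the earlier bound becomes false if (A | G2a) is dropped.

## Preliminaries & Problem

**Notations:** $\mathrm E_t$ denotes expectation given the history up to generation $t$, and "w.h.p." means with probability $1-o(1)$. The mutation rate $\chi>0$ is a constant and $n$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $\chi$ and may change between occurrences. We omit the rounding of quantities that tend to infinity. We write $J(k,T):=\min\{k^2/T,k\}$.

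**DIAGONAL Games:** Both players choose strings from $\{0,1\}^n$. The *level* of a string is its number of one-bits.

**Definition 1** (Lehre and Lin 2024). DIAGONAL has payoff $g(x,y)=1$ if $|x|_1\ge|y|_1$, and $g(x,y)=-1$ otherwise. In the first case $x$ *beats* $y$, and in the second $y$ *beats* $x$. The target is the Nash equilibrium (NE) $(1^n,1^n)$.

## Co-evolutionary Algorithms

**Algorithm 1: PDCoEA** (Lehre 2022). A state is a pair $(P_t,Q_t)$ of populations of size $\lambda$. The next state consists of $\lambda$ pairs, each generated independently as follows.

1. Draw $(x_1,y_1)$ and $(x_2,y_2)$ independently and uniformly from $P_t\times Q_t$.
2. Select $(x_1,y_1)$ if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$. Otherwise select $(x_2,y_2)$.
3. Flip each bit of the selected pair independently with probability $\chi/n$.

**Definition 2.** The runtime is $\mathcal T:=\lambda\min\{t\mid(1^n,1^n)\in P_t\times Q_t\}$.

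The *mass* of a set of individuals is the fraction of their population that they form. The masses of $P_t$ and $Q_t$ at levels $\ge a$ are $p_t(a)$ and $q_t(a)$. The *top* $S_t$ is the largest level present in either population.

### Characteristic Lemma of Selection

The *rate* of an individual is its expected number of offspring.

**Lemma 1.** For every binary zero-sum game and every state, there are $\omega^P,\omega^Q\in[1,2]$ with $\omega^P\omega^Q\ge2$ such that the following holds. An individual that is beaten by a fraction $u$ of its opponents has rate $\omega-2u+u^2$, where $\omega$ is the value belonging to its population.

On DIAGONAL, the rates within a population are therefore non-decreasing in the level. Their average is $1$.

### A Screening Lemma

The *mutation chain* $(X_t)$ is the level of a single string under repeated mutation. Put $\xi:=1-2\chi/n$. A *window* is an interval of $T$ generations with $\xi^{-T}\le2$, and time is counted from its start. The *height* of level $a$ at time $t$ is $\xi^{-t}(a-n/2)$.

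Within a window, a difference of simultaneous heights is between one and two times the difference of the levels. The height of a fixed level changes by at most $2\chi$ per generation. We write $z_t$ for the height of $X_t$, and $Z_t$ for the height of $S_t$.

**Lemma 2.** The mutation chain is stochastically monotone. There is a constant $C_0$ such that, in every window of length $T$:

- (a) $(z_t)$ is a martingale, and $\mathrm E_te^{\eta(z_{t+1}-z_t)}\le e^{C_0\eta^2}$ for $|\eta|\le1$;
- (b) $\Pr(\max_t|z_t-z_0|\ge k)\le2e^{-cJ(k,T)}$;
- (c) $\Pr(z_T-z_0\ge k)\ge ce^{-Ck^2/T}$ if $T\ge C$ and $0<k\le cT$;
- (d) $\Pr(\max_tZ_t\ge Z_0+(C_0+1)T+k)\le2\lambda e^{-k}$.

**Lemma 3.** Consider a window of length $T\ge4$ and a population of size $\lambda$. Suppose that, given the past, its offspring are i.i.d. mutated copies of parents chosen with arbitrary rates. Let all initial heights be at most $a$. Let $\tau$ be a stopping time before which the rates at heights $\ge a$ are within a factor $1+4/T$ of each other. Then, for $k>0$ and $\gamma\in(0,1]$,
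$$\Pr\big(\exists t\le\min\{\tau,T\}:\text{ the mass at heights}\ge a+k\text{ is at least }\gamma\big)\le CT\gamma^{-1}e^{-cJ(k,T)}.$$
The same holds for a uniformly random initial population if $T=n$ and $a\ge0$.

Lemma 3 says that the part of a population that is ahead of its opponents spreads no faster than a random walk, however quickly it multiplies.

## Exponential Lower Bound for Small Populations on Diagonal Game

In this section $\chi>0$ is any constant, $L:=c_*\sqrt{\ln n}$ for a small constant $c_*$, and $\lambda\le e^L$.

**Definition 3.** A *$D$-breakaway* is a non-empty subset of one population with two properties. Its levels differ by at most $D$, and they exceed the levels of all other individuals of both populations by at least $D$.

**Lemma 4.** Let $L^{3/2}\le D\le e^{10L}$. From a state with a $D$-breakaway, a state with a $2D$-breakaway is reached within $D^2$ generations with probability at least $e^{-CL}$. The constant $C$ does not depend on $c_*$.

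The cost of doubling a gap thus does not depend on its size. A gap much wider than the populations needs $O(L)$ doublings, so it arises with probability at least $e^{-O(L^2)}$. This is where the threshold comes from.

**Lemma 5.** Let $c_*$ be small enough. From every state with top $S\in[0.6n,0.9n]$, the top falls below $0.6n$ before it exceeds $S+n^{0.1}$ with probability at least $n^{-0.7}$.

**Theorem 1.** *For every constant $\chi>0$ there is $c_*>0$ such that the following holds. If $\lambda\le\exp(c_*\sqrt{\ln n})$ and the initial top is below $0.6n$, then PDCoEA on DIAGONAL has $\mathcal T\ge\exp(n^{1/10})$ with probability at least $1-\exp(-n^{1/10})$.*

The hypothesis on the top holds for initialisation at level $n/2$. Under uniform initialisation it holds with probability $1-e^{-\Omega(n)}$.

## PDCoEA Finds the NE of Diagonal in Θ(n) Generations

From now on $\chi<(\ln2)/2$, $\lambda\in\mathrm{poly}(n)$, and $\ell:=\ln\lambda\ge C_*\sqrt{\ln n}$ for a large constant $C_*$. Put
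$$\pi:=(1-\chi/n)^n,\qquad\kappa:=\frac{\ln2-2\chi}{4},\qquad\alpha:=\frac{\kappa}{10},\qquad\zeta:=\lambda^{-1/3}.$$
Then $2\pi^2\to e^{4\kappa}>1$.

For the analysis, we *abort* the run as soon as some $p_{t+1}(a)$ or $q_{t+1}(a)$ differs from its conditional expectation by more than $\zeta$. By Hoeffding's inequality, this has probability $n^{-\omega(1)}$ per generation. Lemma 8 adds a second abort rule. All statements below concern the run before an abort: failure probabilities do not count aborts, and durations are cut off at an abort.

### Technical Lemmas for the Front

Consider a window with $\ell\le T\le\lambda^{\alpha/8}$. Its *front* $F_t$ is the largest level $a$ with $\max\{p_t(a),q_t(a)\}\ge1/T$. Let $H_t$ be the largest height that the front has had up to time $t$. Let $w_t(a)$ be the rate that Lemma 1 assigns to level $a$ in $P_t$.

**Lemma 6.** The following hold, as do the analogues of (a) and (b) for $q$.

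- (a) $p_{t+s}(b)\ge p_t(a)\Pr(X_s\ge b\mid X_0=a)-s\zeta$.
- (b) $p_{t+1}(a)\ge\pi\max\{1,w_t(a)\}\,p_t(a)-\zeta$.
- (c) If $p_t(a),q_t(a)\ge e^{-x}$ with $x\le\alpha\ell$, then one of these two masses is at least $1/\ell$ at some time in $[t,t+x/\kappa]$.
- (d) There is a constant $C_1\ge1$ with the following property. Suppose that both populations have mass at least $\lambda^{-\alpha/2}$ at heights $\ge z$ at time $t$. If $r\ge\ell$ and $t':=t+C_1r^2/\ell\le T$, then $H_{t'}\ge z+r$.

**Lemma 7.** Let $k\ge1$ and $f:=T^4e^{-cJ(k,T)}$.

- (a) Except with probability $f$, at every time with $H_t>Z_0+k+1$, both populations have mass at least $1/(4T)$ at heights $\ge H_t-2k$.
- (b) Except with probability $\lambda f$, we have $Z_t\le\max\{Z_0,H_t\}+k+1$ for all $t\le T$.

Under uniform initialisation with $T=n$, both statements hold with $0$ in place of $Z_0$.

Lemma 6 shows that one of the two populations advances. Lemma 7 shows that the other is then close behind.

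### Ensuring Engagement

**Definition 4.** A state is *$D$-compact* if both populations have mass at least $\lambda^{-\alpha/4}/D$ within $D$ levels of the top. It is *compact* if it is $K\ell$-compact, where the constant $K\ge1$ is fixed in the proof of Lemma 8.

**Lemma 8.**

- (a) Start in a compact state, and let $R\ge1$ be the time until the next compact state. There is an abort rule, triggered with probability at most $n^{-3}$, under which $R\le\lambda^{1/4}$, $\Pr(R>C\ell)\le\lambda^{-c}$ and $\mathrm E R^2=O(\ell^2)$.
- (b) If $\lambda\ge n^{C_*}$ and the initialisation is uniform, then w.h.p. a compact state is reached within $O(n)$ generations.

This is the counterpart of Lemma 4. A gap is halved except with probability $\lambda^{-c}$, so it is very unlikely to grow through many scales.

### Ensuring Progress Far from the Optimum

Put $d_0:=n\ell^{-20}$.

**Lemma 9.** Start in a compact state with $d:=n-S_0\ge d_0$. Except with probability $\ell^{-\omega(1)}$, a compact state with top at least $S_0+c\ell^{1.1}/\ln(en/d)$ is reached within $2\ell^{1.1}$ generations.

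### Ensuring Progress Near the Optimum

Improvements are rare near the optimum, so we have to track single levels. Place a member of $Q$ of level $a$ on *rung* $2a$, and a member of $P$ of level $a$ on rung $2a+1$. An individual then beats exactly the opponents on lower rungs.

Let $U_t(j)$ be the mass on rungs $\ge j$ of the population that owns rung $j$. Put
$$\Pi_t(j):=U_t(j-1)U_t(j),\qquad h:=\alpha\ell/20,\qquad m:=\chi\alpha h/60.$$
The target is present exactly when $\Pi_t(2n+1)>0$. In the next two lemmas, $0<\rho\le3\ell^{-20}$.

**Lemma 10.** Let $a:=\lfloor(j-1)/2\rfloor\ge n-\rho n$ and $t\ge h$. If $U_t(j)\le e^{-h}$ and $S_{t-h}\le a+6m$, then $U_t(j+1)\le\alpha$ and $U_t(j-1+2m)\le\ell^{-6}$.

**Lemma 11.** Let $\ell^{1.1}/2\le T\le\ell^5$, $a\ge n-\rho n$ and $S_0\le a+O(\ell)$. Let $\tau$ be the first time $t\ge h$ with $\max\{p_t(a),q_t(a)\}>1/T$. Except with probability $\rho^{m/4}+\exp(-\Omega(T/(\ell\ln\ell)))$:

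- (a) $S_t\le\max\{a,S_0\}+m$ for all $t\le\min\{\tau,T\}$;
- (b) $S_T\le a+2m$ if $\tau\ge T$.

**Definition 5.** A state is *settled at rung $i$* if $\Pi(i)\ge e^{-2h-1}$ and $S\le i/2+4m$.

Every settled state is compact.

**Lemma 12.** Start in a compact state with $n-S_0\le2d_0$. Except with probability $\ell^{-\omega(1)}$, a state settled at a rung $\ge2S_0-O(\ell)$ is reached within $\ell^{1.1}$ generations.

**Lemma 13.** Start in a state settled at rung $i=2n+1-\Delta$, where $1\le\Delta\le5d_0$. Put
$$B(\Delta):=\ell^7\Big(1+\frac{n}{\Delta\sqrt\lambda}\Big).$$
Except with probability $B(\Delta)^{-\omega(1)}$, the run finds the target or reaches a state settled at a higher rung within $B(\Delta)$ generations.

Lemmas 8, 9, 12 and 13 combine to give the main result.

**Theorem 2.** *For every constant $\chi\in(0,(\ln2)/2)$ there are constants $C_*,c,C>0$ such that the following holds for PDCoEA on DIAGONAL with $\lambda\in\mathrm{poly}(n)$. Suppose that either*

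1. *$\lambda\ge\exp(C_*\sqrt{\ln n})$ and all initial individuals have the same level (more generally, the initial state is compact), or*
2. *$\lambda\ge n^{C_*}$ and the initial populations are uniformly random.*

*Then $\mathcal T\le C\lambda n$ w.h.p. For initialisation at level $n/2$, and in case 2, we also have $\mathcal T\ge c\lambda n$ w.h.p.*

## Conclusion and Discussion

For the initialisation used by Lehre and Lin (2025) and every constant $\chi<(\ln2)/2$, Theorems 1 and 2 place the critical population size at $\exp(\Theta(\sqrt{\log n}))$. Above it the runtime is $\Theta(\lambda n)$, and below it the runtime is $\exp(n^{\Omega(1)})$. Small populations fail through rare cascades of growing gaps. The lower bound is asymptotic and its constants are not optimised, so it does not conflict with the good performance reported for $n\le1000$.

Some questions remain open. Under uniform initialisation, we do not cover population sizes between the threshold and $n^{C_*}$. The upper bound holds with high probability, and we do not prove it in expectation. The exact error threshold for $\chi$ is also unknown.

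## Appendix

Besides textbook inequalities, we use three facts.

- *Additive drift* (He and Yao 2001). If a non-negative process $(Y_t)$ decreases in conditional expectation by at least $\delta$ per step before a stopping time $\tau$, then $\mathrm E\tau\le\mathrm EY_0/\delta$.
- *Harris's inequality* (Harris 1960). Increasing events in independent real random variables are non-negatively correlated.
- *Log-concavity.* A sum $X$ of independent Bernoulli variables has a log-concave law. Hence the law of $X-j$ given $X\ge j$ is stochastically non-increasing in $j$.

### Proofs of the Basic Lemmas

**Proof of Lemma 1.** The first pair is selected exactly when one of two disjoint events occurs:
$$E_1=\{x_1\text{ beats }y_1\text{ and }y_2\},\qquad E_2=\{y_1\text{ beats }x_1\text{ and }x_2\}.$$
Let $A$ and $A'$ be their probabilities, so $A+A'\le1$. The rate of $x\in P$ is
$$\Pr(E_1\cup E_2\mid x_1=x)+1-\Pr(E_1\cup E_2\mid x_2=x).$$
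The terms for $E_2$ cancel by symmetry, which leaves $(1-u)^2+1-A$. So $\omega^P=2-A$, and likewise $\omega^Q=2-A'$. Finally, $(2-A)(2-A')\ge(2-A)(1+A)\ge2$. ∎

**Proof of Lemma 2.** Raising the parent's level by one replaces a Bernoulli$(\chi/n)$ summand of the offspring's level by a Bernoulli$(1-\chi/n)$ summand. This gives monotonicity.

We have $\mathrm E_tX_{t+1}-n/2=\xi(X_t-n/2)$. So $z_{t+1}-z_t$ is a sum of independent centred variables, each bounded by $2$, with total variance at most $4\chi$. Since $e^x\le1+x+2x^2$ for $|x|\le2$, part (a) holds with $C_0=8\chi$. Part (b) follows from the maximal inequality for the supermartingales $e^{\pm\eta z_t-C_0\eta^2t}$.

For (c), note that $X_T$ is a sum of $n$ independent Bernoulli variables of equal variance, with total variance $\sigma^2=\Theta(T)$. Split them into $r=\lceil4k^2/\sigma^2\rceil$ groups, each of variance at least $\sigma^2/(2r)$. By the hypotheses, this variance exceeds a large constant. By the Berry–Esseen theorem, each group exceeds its mean by a standard deviation with probability at least $1/10$. If all groups do, the total excess is at least $k$.

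For (d), all rates are at most $2$. Hence $(2e^{C_0})^{-t}\sum e^{z}$, summed over the heights of all individuals, is a supermartingale. Apply the maximal inequality. ∎

**Proof of Lemma 3.** Put $b=a+k/2$, $\phi(z)=\cosh(\eta(z-b))$ and $\Theta=\cosh(\eta k/2)$, where $\eta\in(0,1]$.

In each generation, mark the individuals whose parent is marked or whose height is at least $b$. Let $\Phi_t$ be the average of $\phi$ over the marked individuals, or $0$ if there are none. Then unmark those with height below $a$.

Let $\sigma$ be the first time with $\Phi_t\ge\gamma\Theta$. Individuals at heights $\ge a+k$ are marked and have $\phi\ge\Theta$. So it suffices to bound $\Pr(\sigma\le\min\{\tau,T\})$.

Let $t<\min\{\sigma,\tau,T\}$. Individuals that lose their mark have $\phi>\Theta>\Phi_t$, so unmarking does not increase the average. The offspring are i.i.d., so $\mathrm E_t\Phi_{t+1}$ is at most the expectation of $\phi$ for one offspring conditioned on being marked. There are two ways to be marked.

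- The parent is marked. Its law is then at most $1+4/T$ times the uniform law on the marked individuals. By Lemma 2(a), the expectation is at most $(1+4/T)e^{C_0\eta^2}\Phi_t$.
- The parent is unmarked, hence below $b$. The offspring's level $X$ is then conditioned on $X\ge j$ for some $j>\mathrm EX$. By log-concavity, the overshoot $X-j$ is dominated by the overshoot over $j_0=\lceil\mathrm EX-2\sqrt\chi\rceil$. Chebyshev's inequality gives $\Pr(X\ge j_0)\ge3/4$, and $\mathrm Ee^{2(X-\mathrm EX)}\le C$. So the expectation is at most $C$.

Thus $\mathrm E_t\Phi_{t+1}\le(1+4/T)e^{C_0\eta^2}\Phi_t+C$, and $\Phi_0=0$. Optional stopping and Markov's inequality give
$$\Pr(\sigma\le\min\{\tau,T\})\le CT\gamma^{-1}e^{C_0\eta^2T-\eta k/2}.$$
Take $\eta=\min\{1,k/(4C_0T)\}$.

For a uniform initial population, compare the overshoot over $b$ with the overshoot over level $\lceil n/2\rceil$. This gives $\mathrm E\Phi_0\le2e\cdot e^{\eta^2n/8}$. For $T=n$ it then suffices to replace $C_0$ by $C_0+1$. ∎

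### Proofs for the Lower Bound

**Proof of Lemma 4.** Use a window of length $T=\varepsilon D^2/L$, where $\varepsilon$ is a small constant. Call the breakaway and its descendants the *family*, and call all other individuals *outsiders*. Shift heights by a constant so that initially the outsiders are at heights $\le0$ and the family lies in $[D',D'+D]$ with $D'\ge D$.

Consider the *auxiliary process* in which family members beat all opponents by definition. It coincides with the real process while the family stays above all opponents. In the auxiliary process, the family sizes $N_t$ and the outsiders evolve without reference to the levels in the family. Given their trajectory, each family member chooses its parent independently and uniformly from the previous family, and mutates independently.

*Step 1: a good trajectory.* Family members have the maximal rate $\omega_t$ of their population. Put $W_t=\prod_{u<t}\omega_u$. Then $M_t=N_t/W_t$ is a martingale with conditional variances at most $M_t$. Stop it at time $T$, or earlier if $W_t>2\lambda$. The stopped value has mean $N_0$ and second moment at most $N_0^2+TN_0$.

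By the Paley–Zygmund inequality, the stopped value is at least $N_0/2$ with probability at least $1/(4T+4)$. Since $N_t\le\lambda$, this event implies $W_T\le2\lambda$ and $N_T\ge1$.

For small $\varepsilon$, each of the following three events has probability at most $e^{-30L}$.

- An outsider in the family's population reaches height $D/10$ while $W_t\le2\lambda$. The sum of $e^{\eta z-C_0\eta^2t}/W_t$ over these outsiders is a supermartingale. This bounds the probability by $2\lambda^2e^{-cJ(D/10,T)}$.
- An opponent reaches height $D/5$ while those outsiders have stayed below $D/10$. Until then, all opponents at heights $\ge D/10$ have equal rates. So Lemma 3 applies with $\gamma=1/\lambda$.
- $N_t>12N_{t-1}+100L$ for some $t\le T$. Here $N_t$ is conditionally binomial with mean at most $2N_{t-1}$. Chernoff's bound gives probability at most $T2^{-100L}$.

Since $T\le e^{20L}$, with probability at least $e^{-21L}$ the family survives, all outsiders stay below $D/5$, and $N_t\le12N_{t-1}+100L$ throughout. Fix such a trajectory.

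*Step 2: a long branch.* Distinguish one family member at time $T$. Let $k_t$ be the number of ancestors at time $t$ of the remaining members. Going backwards in time, require that these $k_t$ lines all avoid the parent of the distinguished line, for as long as $k_t\ge2$ and $N_{t-1}\ge2$. If the requirement is met, the remaining lines either never join the distinguished line, or all join it at the same ancestor.

Let $\tilde{\mathrm E}$ refer to the process in which the $k_t$ lines choose among $N_{t-1}-1$ parents. By Jensen's inequality, the requirement is met with probability
$$\tilde{\mathrm E}\prod(1-1/N_{t-1})^{k_t}\ge\exp\Big(-2\,\tilde{\mathrm E}\sum k_t/N_{t-1}\Big).$$

In a step with $k_t>24N_{t-1}$, we have $k_t\le200L$ and $k_{t-1}<k_t/24$. These steps contribute $O(L)$ to the sum.

In any other step, the $j$th line collides with an earlier one with probability at least $c(j-1)/N_{t-1}$. So $\ln k_t-\ln k_{t-1}\ge(k_t-k_{t-1})/k_t$ has conditional expectation at least $ck_t/N_{t-1}$. The total decrease of $\ln k_t$ is at most $L$, so these steps contribute $O(L)$ in expectation. The requirement is therefore met with probability $e^{-O(L)}$.

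Let $b$ be the time of the common ancestor, with $b=0$ if there is none. Let $\Gamma$ be the distinguished line during $[0,b]$ if $b\ge T/2$, and during $[b,T]$ otherwise.

*Step 3: the mutations.* We require two things.

- Along $\Gamma$, the height never falls by $D/10$ below its starting value, and it ends at least $8D$ above that value.
- Every other family member, including the first vertex of $\Gamma$, is within $D/10$ of its last proper ancestor on $\Gamma$. If it has no such ancestor, it is within $D/10$ of its ancestor at time $0$.

The chain along $\Gamma$ is an increasing function of independent uniform variables. By Lemma 2(b), Lemma 2(c) and Harris's inequality, the first requirement has probability $e^{-O(L)}$ from any starting level.

Reveal first the members with no proper ancestor on $\Gamma$, then the rest of $\Gamma$, and then all others. By Lemma 2(b) and a union bound over $\lambda T$ individuals, the first and third stages each succeed with conditional probability at least $1/2$.

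If both requirements hold, the family stays above $D'-3D/10>D/5$, so the auxiliary process is the real one. If $b\ge T/2$, the whole final family is within $D/10$ of a height $\ge D'+8D$. Otherwise, the distinguished member ends at height $\ge D'+7.9D$ and all other members end at heights $\le D'+1.2D$. In both cases there is a $2D$-breakaway. ∎

**Proof of Lemma 5.** We may assume that no mutation in the next $O(n)$ generations flips more than $\ln^2n$ bits, apart from the one prescribed below. This excludes an event of probability $n^{-\omega(1)}$.

*Creating a gap.* Put $D_0=L^{3/2}$. An individual at level $S$ has rate at least $1$. With probability at least $\lambda^{-1}e^{-O(D_0\ln D_0)}=e^{-o(L^2)}$, it is the parent of the first offspring, this offspring gains exactly $2D_0$ levels, and all other mutations flip at most $D_0$ bits. This creates a $D_0$-breakaway.

At most $15L$ applications of Lemma 4 now give a $D$-breakaway with $D\ge e^{10L}$. The total probability is at least $e^{-CL^2}$, which exceeds $n^{-0.05}$ for small $c_*$.

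*Fixation.* In the auxiliary process for this breakaway, $N_t$ is a submartingale in $[0,\lambda]$. While $0<N_t<\lambda$, we have $\mathrm E_tN_{t+1}^2\ge N_t^2+1/2$. So $N_t$ is absorbed after at most $2\lambda^2$ generations in expectation, and it is absorbed at $\lambda$ with probability at least $1/\lambda$.

Hence it reaches $\lambda$ within $4\lambda^3$ generations with probability at least $1/(2\lambda)$. Lineages move by $o(D)$ in this time, so the auxiliary process is the real one. One population is now at least $D/2$ above the other. Only $n^{o(1)}$ generations have passed, so the top has stayed below $S':=S+n^{0.1}/2$.

*Disengagement.* While one population lies entirely above the other, the first sampled pair is always selected. Consider therefore the neutral process, in which all parents are uniform and independent. Run it for $T=2n/\chi$ generations, so that $\xi^T\to e^{-4}$.

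Let $X_t$ and $Y_t$ be the levels along the ancestral lines of the first individuals at time $T$ in the upper and the lower population. They are independent mutation chains. So $G_t=\xi^{-t}(X_t-Y_t)-D/4$ is a martingale, with $G_0\ge D/4$ and $|G_t|=O(n)$. As in Lemma 2(b), $|G_T-G_0|\le n^{0.6}$ except with probability $n^{-\omega(1)}$. Stopping at the first time with $G_t\le0$ gives
$$G_0\le(G_0+n^{0.6})\Pr(G_t>0\text{ for all }t\le T)+o(1).$$
The probability on the right is therefore at least $n^{-0.6}$.

Put $r=\lambda\ln^2n$. Two lineages fail to merge within $r$ generations with probability at most $e^{-\ln^2n}$. So, except with probability $n^{-\omega(1)}$, both populations have diameter at most $2r\ln^2n\le e^{2L}$ at all times $t\in[r,T]$. They cannot meet before time $r$. If $G_t>0$ throughout, they never meet, and the neutral process is the real one.

Given its initial ancestor, the level of an individual at time $t$ of the neutral process is a sum of independent Bernoulli variables. Its variance is at most $\chi t$ and its mean is at most $S'-ct$. At time $T$ its mean is at most $0.51n$. By Bernstein's inequality and a union bound, the top stays below $S+n^{0.1}$ and ends below $0.6n$, except with probability $n^{-\omega(1)}$.

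The overall probability is at least $n^{-0.65}/(2\lambda)-n^{-\omega(1)}\ge n^{-0.7}$. ∎

**Proof of Theorem 1.** Put $N=\exp(n^{0.1})$. Except with probability $\exp(-\omega(n^{0.1}))$, no mutation in the first $N$ generations flips more than $n^{0.1}$ bits. To find the target in this time, the top must then climb from $[0.6n,0.6n+n^{0.1}]$ to $n$ without falling below $0.6n$.

Divide such a climb into trials. Each trial ends when the top exceeds its value at the start of the trial by more than $n^{0.1}$. A trial gains at most $2n^{0.1}$ levels, so the event of Lemma 5 must fail $0.1n^{0.9}$ times in a row. For a fixed starting time, this has probability at most $\exp(-0.1n^{0.2})$. A union bound over the $N$ starting times completes the proof. ∎

### Proofs for the Front and for Engagement

**Proof of Lemma 6.** Let $\varphi$ be a non-decreasing function from levels to $[0,1]$. By summation by parts, its population average at time $t+1$ is within $\zeta$ of its conditional expectation. Selection does not decrease the expected average of $\varphi$, because the rates are non-decreasing with mean $1$.

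For (a), apply these two facts successively to the non-decreasing functions $\Pr(X_u\ge b\mid X_0=\cdot)$. For (b), note that the mean rate at levels $\ge a$ is at least $\max\{1,w_t(a)\}$, and that mutation flips no bit with probability $\pi$.

(c) By (b), both masses stay above $\lambda^{-1/4}$ for $x/\kappa$ generations, so the error $\zeta$ is negligible. While both are below $1/\ell$, Lemma 1 and (b) show that their product grows by a factor of at least $2\pi^2(1-o(1))\ge e^{3\kappa}$ per generation. The product starts at $e^{-2x}$ or more and cannot exceed $1$.

(d) Put $s=C_1r^2/(2\ell)$. For large $C_1$, Lemma 2(c) shows that the chain gains height $2r$ in $s$ steps with probability at least $2\lambda^{-\alpha/2}$. By (a), both populations have mass at least $\lambda^{-\alpha}$ at heights $\ge z+2r$ at time $t+s$. By (c), the front reaches the corresponding level within $\ell/10$ further generations. The height of that level changes by less than $r$ in the meantime. ∎

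**Proof of Lemma 7.** By Lemma 2(d), all heights stay below $Z_0+O(T+k)$, except with probability $2e^{-k}$. Apply Lemma 3 to each population and each of the $O(T+k)$ barriers $a\in Z_0+\mathbb N_0$ in this range. Take for $\tau$ the first time at which the opponents have mass at least $1/T$ at heights $\ge a$. Lemma 1 gives the condition on the rates.

Taking $\gamma=1/\lambda$, and the smallest barrier above $H_t$, gives (b).

For (a), define $H^P_t$ and $H^Q_t$ like $H_t$, but using one population only. Taking $\gamma=1/T$ gives
$$H^P_t<\max\{Z_0,H^Q_t+1\}+k,$$
and the same with $P$ and $Q$ exchanged. If $H_t>Z_0+k+1$, both records therefore exceed $H_t-k-1$.

We may assume $f<1$. Then, by Lemma 2(b), the chain loses at most $k-1$ in height with probability at least $1/2$. Apply Lemma 6(a) from the times of the two records. Both populations have mass at least $1/(2T)-T\zeta\ge1/(4T)$ at heights $\ge H_t-2k$.

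Under uniform initialisation, use the barriers $a\in\mathbb N_0$ and note that all heights are at most $n$. ∎

**Proof of Lemma 8.** Put $A=18C_1$. We choose constants in this order: $C_2$ large, $\varepsilon$ small, $K\ge1/\varepsilon$ large, $\beta\le\alpha/16$ small, and $C_*$ large. Start in a $D$-compact state with
$$K\ell\le D\le D_{\max}:=\min\{\lambda^\beta,\sqrt{n\ell/A}\}.$$
Use a window of length $T=AD^2/\ell\le\min\{n,\lambda^{2\beta}\}$. This is a window because $\xi^{-n}\to e^{2\chi}<2$.

*Claim 1. Except with probability $\lambda^{-c}$, a $D/2$-compact state occurs at some time in $[1,T]$.*

By Lemma 6(d) with $r=3D$, the first time $t_1$ with $H_{t_1}\ge Z_0+2D$ satisfies $t_1\le T/2$. Assume the conclusions of Lemma 7(a) with $k=\varepsilon D$ and of Lemma 7(b) with $k=C_2D$. They fail with probability at most $\lambda^{-c}$. In particular, $Z_{t_1}\le H_{t_1}+C_2D+1$.

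At every time $t\ge t_1$, Lemma 6(d) applies with $z=H_t-2\varepsilon D$ and $r=3\varepsilon D$. It raises $H$ by $\varepsilon D$ within $\varepsilon^2T/2$ generations. Hence $H_{t_2}\ge Z_{t_1}$ at time $t_2=t_1+T'$, where $T'=C_2\varepsilon T\le T/2$.

Now apply Lemma 7(b) with $k=D/16$ to the new window $[t_1,t_2]$. Its front is no higher than that of the old window, since $1/T'\ge1/T$. For small $\varepsilon$ and large $K$, the failure probability is at most $1/\lambda$. In the heights of the old window we obtain $Z_{t_2}\le H_{t_2}+D/8+2$. So both populations have mass at least $1/(4T)$ within $D/8+2+2\varepsilon D\le D/2$ of the top.

*Claim 2. There is a constant $j_0$ such that, for every $j\ge j_0$, the state at time $T$ is $2^jD$-compact except with probability $\lambda^{-j}$.*

Use both parts of Lemma 7 with $k=2^jD/8$. For large $j$ they fail with probability at most $\lambda^{-j}$. If $H_T>Z_0+k+1$, both populations have mass at least $1/(4T)$ within $3k+1$ of the top. Otherwise $Z_T\le Z_0+2k+2$. By Lemma 6(a), both populations then have mass at least $\lambda^{-\alpha/4}/(4D)$ at heights $\ge Z_0-D-k$. The claim follows in both cases.

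(a) The *index* of a state is the least $i\ge0$ for which it is $2^iK\ell$-compact. A *step* from index $i$ uses the window for $D=2^iK\ell$. It ends at the first time described in Claim 1, or at time $T$ if there is none. By the two claims, there is a constant $c_1>0$ such that the new index $i'$ satisfies
$$\mathrm E[\lambda^{c_1i'};\,i'\ge1]\le\tfrac12\lambda^{c_1i}.$$
Starting from index $0$, the successive indices therefore satisfy
$$\mathrm E[\lambda^{c_1i_r};\,i_1,\dots,i_r\ge1]\le2^{-r}.\tag{1}$$

Abort if $2^{i_r}K\ell>D_{\max}$, or if more than $\ln^2n$ steps are needed. Then $R\le\lambda^{2\beta}\ln^2n\le\lambda^{1/4}$. By (1), the abort probability is at most
$$\exp\big(-c_1\ell\min\{\beta\ell,\tfrac12\ln n\}\big)+n^{-\omega(1)}\le n^{-3}.$$
Here we used $\ell^2\ge C_*^2\ln n$.

Claim 1 gives $\Pr(R>C\ell)\le\lambda^{-c}$. A step from index $i$ lasts $O(4^i\ell)$ generations. By (1), the duration of step $r+1$ has $L^2$-norm $O(2^{-r/2}\ell)$. Summing these norms gives $\mathrm ER^2=O(\ell^2)$.

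(b) Now $D_{\max}=\sqrt{n\ell/A}$. W.h.p., both initial populations have mass at least $1/3$ at heights $\ge0$. The proof of Claim 1 applies with $D=D_{\max}$, $T=n$, and $0$ in place of $Z_0$. Then apply Claim 1 a further $O(\log n)$ times. Each application fails with probability at most $\lambda^{-c}$, and the window lengths sum to $O(n)$. ∎

**A window used in Lemmas 9 and 12.** Start in a compact state, and put $T=\ell^{1.1}$ and $k=\ell^{0.7}$. By Lemma 6(d), the first time $t_1$ with $H_{t_1}>Z_0+k+1$ satisfies $t_1=O(\ell)$. Hence $F_{t_1}\ge S_0-O(\ell)$. By Lemma 7(a), except with probability $\ell^{-\omega(1)}$,
$$p_t(F_t-2k),\ q_t(F_t-2k)\ge1/(4T)\qquad\text{for all }t\in[t_1,T].\tag{2}$$

**Proof of Lemma 9.** Below level $S_0+2T$, the chain moves up by one with probability at least $cd/n$. Let $t\ge t_1$ and $F_t\le S_0+T$. By (2) and Lemma 6(a), after $3k$ generations both populations have mass at least $e^{-x}$ at levels $\ge F_t+k$. Here $x=O(k\ln(en/d))=o(\ell)$.

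By Lemma 6(c), the front therefore gains $k$ levels within $O(k\ln(en/d))$ generations. Repeat this argument. Since $T/\ln(en/d)=\omega(\ell)$, the front reaches $S_0+cT/\ln(en/d)$ by time $T$.

By Lemma 8, except with probability $(T+1)\lambda^{-c}$, every compact time in $[0,T]$ is followed by another within $O(\ell)$ generations. A lineage loses at most $s$ levels in $s$ steps with probability at least $1/2$. So, by Lemma 6(a), waiting for the next compact time costs only $O(\ell)$ levels. ∎

### Proofs for the Final Levels

Put $\chi'=\chi/(1-\chi/n)<1/2$. A string of level $z$ flips exactly $i$ one-bits and $v$ zero-bits with probability
$$\pi\binom zi\binom{n-z}v(\chi'/n)^{i+v}.\tag{3}$$
If $z<a$ and $a\ge n-\rho n$, then for every integer $y\ge0$,
$$\Pr(X_1\ge a+y\mid X_0=z)\le\rho^y\Pr(X_1\ge a\mid X_0=z).\tag{4}$$
Indeed, fix $i$ in (3). Once $v$ is large enough to reach level $a$, we have $n-z-v\le\rho n$. Increasing $v$ by one then multiplies (3) by at most $\rho$.

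**Proof of Lemma 10.** By Lemma 6(b), $U_u(j)\le\pi^{-h}(e^{-h}+h\zeta)\le e^{-h/2}$ for all $u\in[t-h,t]$. Consider the population that owns rung $j-1$. In this interval, its rates at levels $\ge a$ lie in $[(1-2e^{-h/2})\omega_u,\omega_u]$. We use the following notation.

- $\varphi^k_s(y)$ is the probability that the chain started at $a+y$ stays at levels $\ge a$ for $s$ steps and ends at a level $\ge a+k$. It is non-decreasing in $y$.
- $f(y)$ is the mass at level $a+y$ at time $t-h$.
- $b_u(y)$ is the conditional probability that an offspring in generation $u$ has level $a+y$ and a parent below $a$.
- $\Omega_u=\omega_u\cdots\omega_{t-1}$.

Define
$$\Sigma^k=\Omega_{t-h}\sum_{y\ge0}f(y)\varphi^k_h(y)+\sum_{u=t-h+1}^t\Omega_u\sum_{y\ge0}b_u(y)\varphi^k_{t-u}(y).$$
Follow the population average of $\varphi^k_{t-u}$ from $u=t-h$ to $u=t$. Each generation adds a sampling error of at most $\zeta$, which is amplified by at most $2^h$. Hence
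$$U_t(j-1+2k)\le\Sigma^k+h2^h\zeta,\qquad1\ge U_t(j-1)\ge(1-o(1))\Sigma^0-h2^h\zeta.$$
In particular, $\Sigma^0\le2$.

For $s\le h$, put $x=\chi's$ and $e_y=\sum_{0\le i\le y}x^i/i!$. Then $e_{y+1}\le(1+x)e_y$ for $y\ge0$. Summing (3) over paths gives
$$\varphi_s^k(y)\le\pi^s\sum_{v\ge0}\frac{(\rho x)^v}{v!}e_{y-k+v}\le\pi^s(e_{y-k}+\rho h^2e_y),\qquad\varphi^0_s(y)\ge(1-\rho)^y\pi^se_y.$$

Let $k\ge1$. In the first sum of $\Sigma^k$, we have $s=h$ and $y\le6m$. So $e_{y-k}\le(y/x)^ke_y\le(\alpha/10)^ke_y$, and
$$\varphi^k_h(y)\le2\big((\alpha/10)^k+\rho h^2\big)\varphi^0_h(y).$$
For the remaining sums, (4) and $\varphi^0_s\ge\pi^s$ give
$$\sum_yb_u(y)\varphi^k_s(y)\le\pi^s\Big(\rho h^2+2\sum_{y\ge1}\rho^y(1+x)^y\Big)\sum_yb_u(y)\le O(\rho h^2)\sum_yb_u(y)\varphi^0_s(y).$$
Therefore $U_t(j-1+2k)\le4(\alpha/10)^k+O(\ell^{-18})$. Take $k=1$ and $k=m$. ∎

**Proof of Lemma 11.** Fix one population, a level $j\ge a$, and $\theta\in[2,\rho^{-1/2}]$. Among the individuals with level $z\ge j$, let $\Phi_t(j)$ be the average of $\theta^{z-j}$, and let $V_t(j)$ be the fraction with $z>j$. If there are no such individuals, put $\Phi_t(j)=1$ and $V_t(j)=0$. With $u_t=\max\{p_t(a),q_t(a)\}$, we claim that
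$$\mathrm E_t\Phi_{t+1}(j)\le\Phi_t(j)\,\frac{\exp(2u_t+2/\theta)}{1+\chi V_t(j)}.\tag{5}$$

The right-hand side is at least $e^{2/\theta}$, because $\Phi_t(j)\ge1+V_t(j)$. As in Lemma 3, it suffices to bound the expectation of $\theta^{z-j}$ for one offspring conditioned on $z\ge j$. If its parent is below $j$, then (4) gives the bound $\sum_{y\ge0}(\rho\theta)^y\le e^{2/\theta}$.

Now condition on a parent at a level $\ge j$. Its law is at most $\omega/\max\{1,\omega-2u_t\}\le1+2u_t$ times the uniform law on these individuals. By (3), mutation multiplies the expectation of $\theta^{z-j}$ by at most $\pi\exp(\chi'(1/\theta+\rho\theta))\le\pi e^{1/\theta}$.

The offspring stays at a level $\ge j$ if no bit flips, or if the parent is above $j$ and exactly one bit flips. Since the rates are non-decreasing, this has probability at least $\pi(1+\chi V_t(j))$. Dividing by this probability proves (5).

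(a) Take $\theta=\rho^{-1/2}$ and $j=\max\{a,S_0\}$, so that $\Phi_0(j)=1$. Up to time $\min\{\tau,T\}$, the exponents in (5) sum to at most $2h+3$. An individual above $j+m$ forces $\Phi_t(j)\ge\rho^{-m/2}/\lambda$. By the maximal inequality, this has probability at most $\lambda e^{2h+3}\rho^{m/2}\le\rho^{m/3}$.

(b) Take $\theta=\ell$ and $\Psi_t=\sum_{j=a}^{a+m-1}\ln\Phi_t(j)\ge0$. Suppose that $h\le t<\tau$ and that the population has a member at a level $\ge a+m$. Then $\prod_jV_t(j)\ge1/\lambda$. The AM–GM inequality gives $\sum_jV_t(j)\ge m\lambda^{-1/m}=\Omega(m)$. By (5) and Jensen's inequality, $\Psi_t$ decreases by $\Omega(m)$ in expectation.

While the bound in (a) holds, $\Psi_t=O(m\ell\ln\ell)$. By additive drift, one of the following happens within $O(\ell\ln\ell)$ generations with probability at least $1/2$: the population falls below $a+m$, time $\tau$ is reached, or the bound in (a) fails. Repeating this over $[h,T]$ gives the second error term.

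Once the population is below $a+m$, the proof of (a) with $j=a+m$ keeps it at levels $\le a+2m$. A union bound over both populations completes the proof. ∎

**Proof of Lemma 12.** Assume (2), and put $t_2=t_1+T/2$. By Lemma 2(d), except with probability $O(1/\lambda)$, we have $S_{t_1}\le S_0+O(\ell)$ and the top stays below $S_0+O(T)$.

Apply Lemma 11 to $[t_1,t_2]$ with $\rho=3\ell^{-20}$, for each of the $O(T)$ levels between $F_{t_1}$ and $S_0+O(T)$. The total failure probability is $\ell^{-\omega(1)}$. For $a=1+\max_{t_1\le t\le t_2}F_t$, we obtain $S_{t_2}\le a+2m$.

By Lemma 6(b), the masses in (2) stay above $e^{-O(\ell^{0.9})}$ for $O(\ell^{0.9})$ generations after time $t$. Apply Lemma 6(c) at time $t+\ell^{0.9}$. It yields a time $t'\in[t+\ell^{0.9},t+O(\ell^{0.9})]$ with $F_{t'}\ge F_t-2k$.

Iterate this, starting from a time with $F_t=a-1$. At most $\ell^{0.2}$ iterations fit before $t_2$. So at time $t_2$, both populations have mass at least $e^{-h}$ at levels $\ge b$, for some $b=a-O(\ell^{0.9})$. The state is then settled at rung $2b+1\ge2S_0-O(\ell)$. ∎

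**Proof of Lemma 13.** Put $\rho=(\Delta/2+2)/n$ and $B=B(\Delta)$. Then $1/n\le\rho\le3\ell^{-20}$ and $B\le\rho^{-2}$. So it suffices to show that the failure probability is $\rho^{\omega(1)}$.

Let $I_t$ be the maximum of $i$ and of all $j$ with $\Pi_u(j)\ge e^{-2h}$ for some $u\le t$. We are done if $I_t=2n+1$. Put $a_t=\lfloor I_t/2\rfloor+m$. Put $r_t(j)=\pi\max\{1,w\}$, where $w$ is the rate on rung $j$ at time $t$. We will maintain the invariant
$$S_t\le I_t/2+5m.\tag{6}$$

*Step 1: consequences of (6).* Suppose that (6) holds up to a time $t\ge h$. The hypothesis of Lemma 10 on the top then holds for all rungs $\ge I_t-1$.

Since $\Pi_t(I_t+1)<e^{-2h}$, one of $U_t(I_t)$ and $U_t(I_t+1)$ is below $e^{-h}$. Lemma 10 gives
$$p_t(a_t),\ q_t(a_t)\le\ell^{-6}.\tag{7}$$

Next, let $j\ge I_t$ and $\Pi_t(j)<e^{-2h}$. Whichever factor of $\Pi_t(j)$ is below $e^{-h}$, Lemma 10 and monotonicity of the tails show that $U_t(j)\le\alpha$ and $U_t(j+1)\le\alpha$. These are the fractions of opponents that beat rungs $j-1$ and $j$. By Lemma 1,
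$$r_t(j-1)\,r_t(j)\ge2\pi^2(1-2\alpha)^2\ge e^{3\kappa}.\tag{8}$$

*Step 2: the top.* Divide time into blocks of $\ell^5$ generations. Suppose that a block starts at time $t_0$ with $S_{t_0}\le I_{t_0}/2+4m$, as the first block does. Assume the conclusions of Lemma 11 for this block and for all levels in $[a_{t_0},a_{t_0}+\ell^6]$. Over all blocks, the failure probability is $\rho^{\omega(1)}$.

If (6) holds up to time $t$, then (7) and Lemma 11(a) for the level $a_t$ give
$$S_{t+1}\le\max\{a_t,S_{t_0}\}+m\le I_t/2+5m.$$
So (6) persists. Also $a_{t+1}\le a_t+\ell$, so the assumed range of levels suffices. At the end of the block, Lemma 11(b) gives $S\le I/2+3m$. The argument therefore continues with the next block.

*Step 3: the masses.* While $\Pi_t(I_t)\ge e^{-4h}$, the error in Lemma 6(b) is negligible for both of its factors. The product then loses at most a factor $e$ per generation. By (8), it gains a factor of at least $e^{2\kappa}$ whenever $t\ge h$ and it is below $e^{-2h}$. When $I_t$ increases, the new product is at least $e^{-2h}$.

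Hence $\Pi_t(I_t)\ge e^{-3h-1}$ at all times, and $\Pi_t(I_t)\ge e^{-2h-1}$ after $O(h)$ generations. At the end of each block, the state is therefore settled at rung $I_t$.

*Step 4: $I_t$ increases.* Suppose that $I=i$ at time $t_0-1\ge h$, and consider the next $\ell^3+1$ generations. Stop early if $I$ increases, if (6) fails, or at an abort. Put
$$N_s=\lambda U_{t_0+s}(i+1),\qquad W_s=\prod_{u=t_0}^{t_0+s-1}r_u(i+1).$$

Before stopping, (8) holds for $j=i+1$, and $U_{u+1}(i)\ge e^{-\kappa}r_u(i)U_u(i)$. Since $e^{-4h}\le U_u(i)\le1$, telescoping gives $W_s\ge e^{2\kappa s-4h}$. As $r_u\ge\pi$, the same bound holds at the stopping time up to a factor $e$. Thus $\sum_{s\ge1}1/W_s\le e^{5h}$.

Define the predictable sequence $(y_s)$ by
$$\frac1{y_s}=W_s\Big(2e^{5h}-\sum_{u=1}^s\frac1{W_u}\Big)\ge W_s.$$
Write $r=r_{t_0+s}(i+1)$. Then $1/y_{s+1}=r/y_s-1$. Since $1-e^{-y}\ge y/(1+y)$, it follows that $r(1-e^{-y_{s+1}})\ge y_s$. Given the past, $N_{s+1}$ is binomial with mean at least $rN_s$. Hence $e^{-y_sN_s}$ is a supermartingale up to the stopping time.

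A parent on a rung $\ge i-1$ of the relevant population is selected with probability at least $e^{-4h}$. Its offspring lands on a rung $\ge i+1$ with probability at least $\pi\chi\Delta/(2n)$. So
$$\mathrm Ee^{-y_0N_0}\le\exp(-c\lambda e^{-9h}\Delta/n)\le\exp(-2\sqrt\lambda\,\Delta/n).$$

If we have not stopped by $s=\ell^3$, then $y_sN_s\le\lambda/W_s=n^{-\omega(1)}$. By Markov's inequality, this has probability at most $\exp(-\sqrt\lambda\,\Delta/n)$.

At least $\ell^3(1+n/(\Delta\sqrt\lambda))$ such periods fit before time $B-\ell^5$. The probability that all of them pass without stopping is at most $e^{-\ell^3}=n^{-\omega(1)}$. Once $I$ has increased, Step 3 gives a settled state at the end of the current block. ∎

### Proof of the Main Theorem

**Proof of Theorem 2.** For the lower bound, the initial top is at most $0.6n$ w.h.p. Apply Lemma 2(d) with $T=cn$ and $k=n/10$.

For the upper bound, Lemma 8(b) reduces case 2 to case 1. The probability of an abort within $n^2$ generations is $o(1)$. So it suffices to show that w.h.p. the run finds the target or is aborted within $O(n)$ generations.

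*The cost of failures.* A *round* is one application of Lemma 9, 12 or 13. It starts in a compact state, has a time budget $B\ge\ell$, and fails with probability $B^{-\omega(1)}$. Extend a failed round to the first compact time after its budget has expired.

The length $R^*$ of a round is at most $B$ plus the return times from at most $B+1$ compact states. By Lemma 8, $R^*$ has $L^2$-norm $O(B\ell)$. By Lemma 6(a), the top falls by at most $K\ell+R$ during a return of length $R$. So it falls by at most $2K\ell R^*$ during the round.

By the Cauchy–Schwarz inequality, failure contributes only $\ell^{-\omega(1)}$ to the expected length of a round, and only $\ell^{-\omega(1)}$ to its expected loss of levels.

*Phase 1.* Apply Lemma 9 until a round ends with $n-S<d_0$. Use the potential
$$\sum_{j=1}^{n-S}\ln(en/j)=O(n).$$
A successful round lasts at most $2\ell^{1.1}$ generations and lowers the potential by $\Omega(\ell^{1.1})$. Each level lost in a failed round raises the potential by $O(\ln\ell)$.

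By Markov's inequality, w.h.p. the failed rounds among the first $n$ rounds have total length and total loss at most $n/\ell$. Then only $O(n/\ell^{1.1})$ of these rounds can succeed. So the phase ends after fewer than $n$ rounds and $O(n)$ generations.

*Phase 2.* Apply Lemma 12 until it succeeds. In expectation, this takes $\ell^{O(1)}$ generations and loses $\ell^{O(1)}$ levels.

Then proceed in *cycles*. A cycle applies Lemma 13 and, if that fails, applies Lemma 12 until the state is settled again. Stop if the accumulated loss in this phase exceeds $d_0/2$ levels. Until then, the hypotheses of both lemmas hold.

A cycle that starts at distance $\Delta$ has expected length at most $2B(\Delta)$. It gains a rung with probability $1-o(1)$, and it loses $\ell^{-\omega(1)}$ rungs in expectation. By additive drift, the expected number of cycles is $O(d_0)$. The expected accumulated loss is therefore $o(d_0)$, so w.h.p. the phase is not stopped early.

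Finally, use the potential $\psi(\Delta)=\sum_{j=1}^{\Delta}B(j)$. Since $B$ is decreasing, a cycle lowers $\psi$ by at least $B(\Delta)/2$ in expectation. This is at least a quarter of its expected length. By optional stopping, the expected total length of all cycles is at most
$$4\psi(5d_0)=O\Big(\ell^7d_0+\frac{\ell^7n\ln n}{\sqrt\lambda}\Big)=o(n).$$
By Markov's inequality, Phase 2 lasts at most $n$ generations w.h.p. Hence $\mathcal T=O(\lambda n)$ w.h.p. ∎
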